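# Conjugate gradients and the cost of Pareto frontiers with many strongly convex objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a quadratic with condition number $\kappa$, the conjugate gradient method reaches relative accuracy $\varepsilon$ within $p\asymp\sqrt\kappa\ln(1/\varepsilon)$ iterations. We show that this number becomes an exponent when the whole Pareto frontier is sought. Consider $m$ quadratic objectives with Hessian spectra in $[1,\kappa]$, where $\kappa\ge8$, $\varepsilon$ is small, and the number of variables is unrestricted. If $m\ge p$, the worst-case number of Jacobian evaluations needed to approximate the frontier is $(1+m/p)^{\Theta(p)}$, for both deterministic and randomized methods. For large $m\le p$, it is at least exponential in $m$. For deterministic methods, the degree of growth in $m$ is asymptotically between $0.72p$ and $p$, and the lower bound already holds for maximizing one coordinate over the Pareto set. For general smooth strongly convex objectives, the exponent has order $\kappa/\varepsilon$ instead.

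**Keywords:** Vector optimization, Pareto frontier, conjugate gradient methods, oracle complexity, many objectives.

**AMS subject classifications:** 90C29, 90C60, 65K05, 65F10

## 1 Introduction

We start from the single-objective quadratic problem

$$\text{Minimize } f(x):=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\quad x\in\mathbb R^n,$$

where $A$ is symmetric with spectrum in $[1,\kappa]$. From $x^0=0$ and $d^0=-\nabla f(x^0)$, the Liu-Storey (LS) conjugate gradient (CG) method [12] sets $x^{k+1}=x^k+t_kd^k$ and

$$d^k=-\nabla f(x^k)-\frac{\langle\nabla f(x^k),\nabla f(x^k)-\nabla f(x^{k-1})\rangle}{\langle\nabla f(x^{k-1}),d^{k-1}\rangle}\,d^{k-1}.$$

With exact line searches, this is the linear CG method. Hence $x^k\in\operatorname{span}\{b,\dots,A^{k-1}b\}$ and, by [10, Chapter 3],

$$f(x^k)-\min f\le4\exp(-4k/\sqrt\kappa)\,\big(f(0)-\min f\big).\tag{1}$$

Relative accuracy $\varepsilon$ is therefore reached within

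$$p:=\Big\lceil\frac{\sqrt\kappa}{4}\ln\frac4\varepsilon\Big\rceil\tag{2}$$

iterations. In high dimension this order is optimal [14], even with randomization [6, 19]. Nesterov's method attains the same order for all smooth strongly convex functions [15].

We turn to the vector problem

$$\text{Minimize}_K\ F(x),\quad x\in\mathbb R^n,\tag{3}$$

where $F:\mathbb R^n\to\mathbb R^m$, $K$ is a pointed polyhedral cone with nonempty interior, and $u\preceq_Kv$ means $v-u\in K$. A point $x^*$ is *Pareto optimal* if $F(x)\preceq_KF(x^*)$ forces $F(x)=F(x^*)$. These points form the *Pareto set*, whose image is the *Pareto frontier*. The multiobjective case is $K=\mathbb R^m_+$.

Nonlinear CG methods for (3) were introduced in [13], and Gonçalves, Lima, and Prudente [9] developed three LS variants. The role of conjugacy for several quadratics is discussed in [8, 11]. The convergence theorems of [9] concern a single run, but the goal of its experiments is the whole frontier. That frontier is estimated from 300 starting points, whether the problem has 2 objectives or 100. This raises the question studied here: how must the work grow with the number of objectives, and how much can conjugate gradients save?

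The usual guarantees for approximating frontiers treat $m$ as fixed and involve a power of $1/\varepsilon$ that grows linearly with $m$; see [1, 7, 16]. We prove that, for fixed $\kappa$ and $\varepsilon$, the cost is polynomial in $m$, and we determine the degree up to an absolute constant factor. Put $q:=\lceil12\kappa/\varepsilon\rceil$. For $K=\mathbb R^m_+$, $\kappa\ge8$, small $\varepsilon$, and unrestricted $n$, the worst-case numbers of evaluations are as follows.

| Objectives | One scalarized problem | Whole frontier |
|---|---|---|
| strongly convex quadratic | $O(p)$ | $(1+m/p)^{\Theta(p)}$, if $m\ge p$ |
| smooth and strongly convex | $O(p)$ | $(1+m/q)^{\Theta(q)}$, if $m\ge q$ |

The upper bounds are deterministic, and the lower bounds allow randomization. Thus two classes that are equally hard for one objective have exponents of different orders for many objectives. For deterministic methods we also obtain nearly matching constants in the quadratic case. The same lower bound holds for a single number, the largest value of one coordinate on the Pareto set.

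The upper bounds adapt known devices. Expansion in monomials of the weights is used in parametric model reduction [2, 4]. The nonquadratic bound combines Maurey's sampling argument [17] with a stability estimate from learning theory [18, Chapter 13].

The main contribution is the quadratic lower bound, for which we know no earlier counterpart. We build $rs$ objectives whose scalarizations contain $r^s$ different tridiagonal chains of length $s$. The chains start at one common coordinate and end at distinct ones, and each solution decays only by a factor of about $\exp(-\pi s/\sqrt\kappa)$. Single chains are classical in lower bounds [15]. The device of putting extra mass at the two ends of a chain appears in quantum clock constructions [3]. The conditioning arguments for random matrices follow [6, 20].

Section 2 describes the model. Section 3 states the methods and theorems, which are proved in the Appendix, and Section 4 lists what remains open.

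**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $P_V$ for the orthogonal projection onto $V$. For $\nu\in\mathbb N^m$, $|\nu|:=\sum_i\nu_i$, and $1_i$ is the $i$-th unit multi-index. The constants $c,c_1,c_2,\dots$ are positive and absolute.

## 2 Preliminaries

Fix $e\in\operatorname{int}(K)$. Let $C$ consist of the generators $w$ of the extremal rays of the positive polar cone $K^*$, normalized by $\langle w,e\rangle=1$. Put $W:=\operatorname{conv}(C)$ and $f_w:=\langle w,F\rangle$. For $K=\mathbb R^m_+$ we take $e=(1,\dots,1)$, so $W$ is the unit simplex. We will also use the cone

$$K_1:=\{(t,z)\in\mathbb R\times\mathbb R^{m-1}\mid\|z\|_1\le t\},\qquad e=(1,0),\qquad C=\{1\}\times\{-1,1\}^{m-1}.$$

The following hypothesis is in force throughout.

**(H)** $F(0)=0$ and, for each $w\in C$, the function $f_w$ is strongly convex with modulus $1$, has a $\kappa$-Lipschitz gradient, and satisfies $\min f_w\ge-1$.

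A problem with common modulus $\mu$, Lipschitz constant $L$, and initial gaps at most $\Delta$ takes this form after translation and scaling, with $\kappa=L/\mu$. Accuracy $\varepsilon$ below then corresponds to $\varepsilon\Delta$.

The properties in (H) pass to all $w\in W$. Define

$$x(w):=\arg\min f_w,\qquad v(w):=\min f_w.$$

Strong convexity gives $\|x(w)\|^2\le2$.

**Lemma 1.** *(a) The Pareto set is $\{x(w)\mid w\in W\}$.*

*(b) Let $X$ be closed and convex, with $\min_Xf_w\le v(w)+\varepsilon$ for all $w\in W$. Then, for every $z\in\mathbb R^n$, some $x\in X$ satisfies $F(x)\preceq_KF(z)+\varepsilon e$.*

*Proof.* The set $F(\mathbb R^n)+K$ is convex. A supporting hyperplane shows that each Pareto optimal point minimizes some $f_w$. The converse follows from the uniqueness of $x(w)$. For (b), apply the minimax theorem to $f_w(x)-f_w(z)$ on $X\times W$. □

The function $v$ describes the frontier, since

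$$F(\mathbb R^n)+K=\{y\mid\langle w,y\rangle\ge v(w)\ \ \forall w\in W\}.$$

We say that a method *$\varepsilon$-approximates the frontier* if it returns a function $\hat v$ with $|\hat v(w)-v(w)|\le\varepsilon$ for all $w\in W$. This is a weak requirement, which strengthens the lower bounds. For instance, any list of attained objective vectors that dominates the frontier up to $\varepsilon e$ yields such a $\hat v$. Our methods also return points that attain the values $\hat v(w)$.

A method knows $n$, $K$, $\kappa$, and $\varepsilon$. One *evaluation* returns $F(x)$ and the Jacobian $JF(x)$ at a point of its choice, and all other computation is free. Let $N^{\rm det}$ be the least number of evaluations with which a deterministic method $\varepsilon$-approximates the frontier for every $n$ and every $F$ satisfying (H). Define $N^{\rm ran}$ likewise for measurable randomized methods that succeed with probability at least $2/3$ on each problem.

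We write $N^{\rm det}_{\rm quad}$ and $N^{\rm ran}_{\rm quad}$ when $F$ is restricted to be quadratic. In that case

$$F_i(x)=\tfrac12\langle x,A_ix\rangle-\langle b_i,x\rangle,\qquad A(w):=\sum_iw_iA_i,\qquad b(w):=\sum_iw_ib_i.$$

The Sherman-Morrison formula gives the following fact.

**Lemma 2.** *Let $A\succeq I$, $x=A^{-1}b$, and $\|u\|=1$. Put $\gamma:=1+\langle u,A^{-1}u\rangle\in[1,2]$. Adding $\frac12\langle u,\cdot\rangle^2$ to $\frac12\langle\cdot,A\,\cdot\rangle-\langle b,\cdot\rangle$ moves the minimizer to $x-\langle u,x\rangle A^{-1}u/\gamma$ and increases the minimum by $\langle u,x\rangle^2/(2\gamma)$.*

## 3 Methods and lower bounds for the Pareto frontier

We first treat quadratic objectives. The following method builds one subspace that contains the first $p$ LS iterates for every scalarization.

**Algorithm 1. Simultaneous CG method.**

**Step 0.** Let $p$ be as in (2). Obtain $b_1,\dots,b_m$ from $JF(0)$. Set $g_{1_i}:=b_i$ and $k\leftarrow1$.

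**Step 1.** For each $\nu\in\mathbb N^m$ with $|\nu|=k$, evaluate $JF(g_\nu)$. This gives $A_1g_\nu,\dots,A_mg_\nu$.

**Step 2.** If $k<p$, define $g_\nu:=\sum_{i:\,\nu_i>0}A_ig_{\nu-1_i}$ for $|\nu|=k+1$, set $k\leftarrow k+1$, and return to Step 1.

**Step 3.** Let $X:=\operatorname{span}\{g_\nu\mid1\le|\nu|\le p\}$. Return the maps $\hat x(w):=\arg\min_Xf_w$ and $\hat v(w):=f_w(\hat x(w))$.

Step 3 needs no further evaluations, because $F$ is already known on $X$. Appendix A proves the following bound.

**Theorem 1.** *Let $F$ be quadratic and satisfy (H), and let $0<\varepsilon<1$. Algorithm 1 makes $\binom{m+p}{p}$ evaluations. For all $w\in W$,*

$$0\le\hat v(w)-v(w)\le\varepsilon,\qquad\|\hat x(w)-x(w)\|\le\sqrt{2\varepsilon}.$$

Algorithm 1 spends one evaluation on each monomial in the weights, and one might expect an adaptive method to do much better. The next theorem, proved in Appendix B, limits any such gain.

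**Theorem 2.** *Let $\kappa\ge3$ and $\lambda:=\kappa-2$. Consider either of the following cases, with $k$ and $s$ integers.*

*(i) $K=\mathbb R^m_+$, $1\le k\le s\le m$, and*

$$D:=\lfloor m/s\rfloor^k,\qquad\delta:=\frac12\exp\Big(-\frac{2s}{\sqrt\lambda}\arcsin\sqrt{k/s}-\frac{k+s}{2k\lambda}\Big).$$

*(ii) $K=K_1$, $1\le k\le m-1$, and*

$$D:=\binom{m-1}{k},\qquad\delta:=\frac12\exp\Big(-\frac{2k}{\sqrt\lambda}\Big).$$

*If $\varepsilon<\delta^2/16$, every deterministic method needs more than $D/2$ evaluations, in the worst case over quadratic problems satisfying (H), for each of the following tasks:*

*(a) to $\varepsilon$-approximate the frontier;*

*(b) to estimate within $\varepsilon$ the largest value of a prescribed coordinate on the Pareto set.*

*In case (i) with $k=s$, the bound for (a) holds in dimension $n=(\lfloor m/s\rfloor+1)^s$.*

**Corollary 1.** *Fix $\kappa\ge8$ and $0<\varepsilon<1/100$, and put $T:=\sqrt{\kappa-2}\,\ln\frac1{100\varepsilon}$. For $K=\mathbb R^m_+$,*

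$$0.18\,T-5\ \le\ \liminf_{m\to\infty}\frac{\ln N^{\rm det}_{\rm quad}}{\ln m}\ \le\ \limsup_{m\to\infty}\frac{\ln N^{\rm det}_{\rm quad}}{\ln m}\ \le\ p.$$

*For $K=K_1$, the lower bound improves to $T/4-1$.*

**Remark.** *(i)* As $\kappa\to\infty$ and $\varepsilon\to0$, we have $p\sim T/4$. The degree in $m$ is then asymptotically between $0.72p$ and $p$ for the orthant, and asymptotic to $p$ for $K_1$. So the exponent of Algorithm 1 has the best leading constant valid for all polyhedral cones.

*(ii)* Algorithm 1 with tolerance $\varepsilon^2/2$ solves task (b) with at most $\binom{m+2p}{2p}$ evaluations. The lower bounds of Corollary 1 also apply to that task. Its degree in $m$ therefore has the same order as that of the whole frontier.

**Example.** Let $s\ge2$, $m=s^2$, $\kappa=s^2+2$, $\varepsilon=10^{-5}$, and $n=(s+1)^s$. Both $m$ and $\kappa$ are $O(\ln^2n)$, and each scalarized problem is solved in $p\le4s\le4\ln n$ LS iterations. Theorem 2(i) with $k=s$ applies, since $\delta\ge\frac12\exp(-\pi-\frac14)$. Every deterministic method thus needs more than $s^s/2>n/6$ evaluations for the frontier. This is within a constant factor of the $n+1$ evaluations that determine $F$ completely.

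Our main result covers randomized methods and is uniform in $m$, $\kappa$, and $\varepsilon$. Its proof is in Appendix C.

**Theorem 3.** *There are absolute constants $\varepsilon_0>0$ and $m_0$ with the following property. Let $K=\mathbb R^m_+$, $\kappa\ge8$, $0<\varepsilon\le\varepsilon_0$, $m\ge m_0$, and $\ell:=\min\{m,p\}$. Then*

$$\Big(1+\frac m\ell\Big)^{\ell/36}\le N^{\rm ran}_{\rm quad}\le N^{\rm det}_{\rm quad}\le\binom{m+p}{p}.$$

*In particular, if $m\ge p$, both complexities lie between $(1+m/p)^{p/36}$ and $(1+m/p)^{3p}$. If $m\le p$, both are at least $2^{m/36}$.*

We finally drop the quadratic structure and keep $K=\mathbb R^m_+$. It is then enough to solve scalarized problems that involve at most $q=\lceil12\kappa/\varepsilon\rceil$ objectives each.

**Algorithm 2. Sparse scalarization method.**

**Step 0.** Let $W_q:=\{w\in W\mid qw\in\mathbb N^m\}$ and $j_*:=\lceil\kappa\ln(4\kappa/\varepsilon)\rceil$.

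**Step 1.** For each $w\in W_q$, apply $j_*$ gradient steps with step size $1/\kappa$ to $f_w$, starting from $0$. Evaluate $F$ at the final point.

**Step 2.** Return the set $X$ of final points and $\hat v(w):=\min_{x\in X}f_w(x)$.

The next theorem is proved in Appendix D.

**Theorem 4.** *Let $K=\mathbb R^m_+$ and $0<\varepsilon<1$. Algorithm 2 $\varepsilon$-approximates the frontier of every $F$ satisfying (H). Moreover, there are absolute constants $c,\varepsilon_0>0$ and $m_0$ such that, for $\kappa\ge8$, $\varepsilon\le\varepsilon_0$, $m\ge m_0$, and $\ell:=\min\{m,q\}$,*

$$\Big(1+\frac m\ell\Big)^{c\ell}\le N^{\rm ran}\le N^{\rm det}\le(j_*+1)\binom{m+q}{q}.$$

*In particular, both complexities are $(1+m/q)^{\Theta(q)}$ if $m\ge q$.*

## 4 Final remarks

With many objectives, the frontier of a quadratic problem costs a power of $m$ whose degree has the order of the CG iteration bound. For general smooth strongly convex objectives, the degree has order $\kappa/\varepsilon$. These are worst-case statements in high dimension, since $n+1$ evaluations always determine a quadratic problem.

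Several questions remain open. The leading constant for the orthant is only located between $0.18$ and $0.25$. The bounds of Theorem 3 do not match when $m$ is much smaller than $p$. Theorem 2(b) is proved only for deterministic methods. We also do not know whether the factor $\sqrt\kappa$ in the exponent persists when the Hessians have a common conjugate basis, as in [8].

## References

[1] Ç. Ararat, F. Ulus, and M. Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. *SIAM J. Optim.*, 34(3):2700–2728, 2024.

[2] M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.*, 86:701–724, 2017.

[3] J. Bausch and E. Crosson. Analysis and limitations of modified circuit-to-Hamiltonian constructions. *Quantum*, 2:94, 2018.

[4] L. Daniel, O. C. Siong, L. S. Chay, K. H. Lee, and J. White. A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models. *IEEE Trans. Comput.-Aided Des.*, 23(5):678–693, 2004.

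[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, pages 317–366. North-Holland, 2001.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *Proc. SODA*, pages 74–83, 2008.

[8] E. H. Fukuda, L. M. Graña Drummond, and A. M. Masuda. A conjugate directions-type procedure for quadratic multiobjective optimization. *Optimization*, 71(2):419–437, 2022.

[9] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. A study of Liu-Storey conjugate gradient methods for vector optimization. *Appl. Math. Comput.*, 425:127099, 2022.

[10] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

[11] C. He and Z. Liu. A new subspace minimization conjugate gradient method with an adaptive initial stepsize strategy for vector optimization. arXiv:2612.05122, 2026.

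[12] Y. Liu and C. Storey. Efficient generalized conjugate gradient algorithms, part 1: Theory. *J. Optim. Theory Appl.*, 69(1):129–137, 1991.

[13] L. R. Lucambio Pérez and L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.*, 28(3):2690–2720, 2018.

[14] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8(2):153–175, 1992.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, pages 86–92, 2000.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exposé 5, 1980–1981.

[18] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

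[19] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[20] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*, pages 1249–1259, 2018.

# Appendix

## A Proof of Theorem 1

The algorithm makes one evaluation for each $\nu\in\mathbb N^m$ with $|\nu|\le p$, where $\nu=0$ accounts for the origin. There are $\binom{m+p}{p}$ such indices. By induction on $k$, Step 2 gives

$$A(w)^{k-1}b(w)=\sum_{|\nu|=k}w^\nu g_\nu,\qquad1\le k\le p.$$

So $X$ contains the $p$-th LS iterate for $f_w$, for every $w\in W$. Since $f_w(0)-v(w)\le1$, inequality (1) yields $0\le\hat v(w)-v(w)\le\varepsilon$. Strong convexity gives the distance bound. □

## B Proof of Theorem 2 and Corollary 1

We first construct a chain whose solution has a large last entry, under a weighted budget for each link.

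**Lemma 3.** *Let $\lambda$, $\xi_0,\dots,\xi_{k-1}$, and $\zeta_1,\dots,\zeta_k$ be positive. There exist $\alpha_l,\beta_l>0$ with*

$$\xi_l\alpha_l^2+\zeta_{l+1}\beta_l^2=\lambda,\qquad0\le l<k,\tag{4}$$

*such that the minimizer $y=(y_0,\dots,y_k)$ of*

$$\Phi(y):=\tfrac12\|y\|^2-y_0+\tfrac12\sum_{l=0}^{k-1}(\alpha_ly_l-\beta_ly_{l+1})^2$$

*satisfies*

$$y_k\ge\frac12\exp\Big(-\sum_{l=1}^{k-1}\sqrt{\frac{\xi_l+\zeta_l}{\lambda}}-\frac{\xi_0+\zeta_k}{2\lambda}\Big).$$

*Proof.* Put $\mu_0=\mu_k:=1$ and $\mu_l:=\sqrt{(\xi_l+\zeta_l)/\lambda}$ for $0<l<k$. Define

$$R_l:=\frac1\lambda\Big(\frac{\xi_l}{\mu_l}+\frac{\zeta_{l+1}}{\mu_{l+1}}\Big),\qquad\alpha_l:=(R_l\mu_l)^{-1/2},\qquad\beta_l:=(R_l\mu_{l+1})^{-1/2}.$$

Then (4) holds, and

$$\sum_{l=0}^{k-1}R_l=\frac{\xi_0+\zeta_k}{\lambda}+\sum_{l=1}^{k-1}\mu_l.\tag{5}$$

In the variables $t_l:=y_l/\sqrt{\mu_l}$,

$$\Phi=\tfrac12\sum_{l=0}^k\mu_lt_l^2-t_0+\tfrac12\sum_{l=0}^{k-1}\frac{(t_l-t_{l+1})^2}{R_l}.$$

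Define $\psi_l$ by $t_l=t_{l+1}+R_l\psi_l$. The optimality conditions are

$$\psi_{k-1}=t_k,\qquad\psi_{l-1}=\psi_l+\mu_lt_l\quad(0<l<k),\qquad t_0+\psi_0=1.$$

Thus $(t_0,\psi_0)$ is obtained from $(t_k,\psi_{k-1})=y_k(1,1)$ by applying alternately the matrices

$$\begin{pmatrix}1&R_l\\0&1\end{pmatrix}\quad(0\le l<k),\qquad\begin{pmatrix}1&0\\\mu_l&1\end{pmatrix}\quad(0<l<k).$$

Their entries are nonnegative, so $y_k>0$. Such a matrix with off-diagonal entry $a\ge0$ has norm $a/2+\sqrt{1+a^2/4}\le\exp(a/2)$. Hence

$$1=t_0+\psi_0\le2y_k\exp\Big(\frac12\sum_{l=0}^{k-1}R_l+\frac12\sum_{l=1}^{k-1}\mu_l\Big),$$

and (5) completes the proof. □

We next place many copies of this chain in one vector problem.

**Lemma 4.** *Let $\lambda\ge1$ be arbitrary, and let $K$, $D$, and $\delta$ be as in case (i) or (ii) of Theorem 2. There are a quadratic $F$ and a coordinate vector $h_0$ such that*

$$b(w)=h_0,\qquad I\preceq A(w)\preceq(1+\lambda)I,\qquad\forall w\in W,$$

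*and every subspace $V$ with $\dim V\le D/2$ satisfies $\operatorname{dist}(x(w),V)^2\ge\delta^2/2$ for some $w\in W$.*

*Proof. Case (i).* Let $r:=\lfloor m/s\rfloor$. Apply Lemma 3 with $\xi_l:=s/(s-l)$ and $\zeta_l:=s/l$, so that $\xi_l+\zeta_l=s^2/(l(s-l))$. The function $t\mapsto(t(s-t))^{-1/2}$ is convex on $(0,s)$, and therefore

$$\sum_{l=1}^{k-1}\frac1{\sqrt{l(s-l)}}\le\int_0^k\frac{dt}{\sqrt{t(s-t)}}=2\arcsin\sqrt{k/s}.$$

Since $\xi_0+\zeta_k=(k+s)/k$, we obtain $y_k\ge\delta$.

The *level* of a word $\sigma\in\{0,1,\dots,r\}^s$ is its number of nonzero letters. Introduce a variable $x_\sigma$, with coordinate vector $h_\sigma$, for each word of level at most $k$. The zero word is denoted by $0$. If $\sigma_j=0$, let $\sigma[j,a]$ be the word obtained by writing $a$ in position $j$.

For $1\le j\le s$ and $1\le a\le r$, define

$$F_{j,a}(x):=\tfrac12\|x\|^2-x_0+\tfrac12\sum_{l=0}^{k-1}\ \sum_{\substack{\sigma\text{ of level }l\\ \sigma_j=0}}\Big(\sqrt{\xi_l}\,\alpha_lx_\sigma-\sqrt{\zeta_{l+1}}\,\beta_lx_{\sigma[j,a]}\Big)^2.$$

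The remaining $m-rs$ objectives are copies of $F_{1,1}$. For fixed $(j,a)$, the pairs $\{\sigma,\sigma[j,a]\}$ are disjoint. By (4), each Hessian lies between $I$ and $(1+\lambda)I$.

For $\tau\in\{1,\dots,r\}^s$, let $w^\tau$ give weight $1/s$ to each of the objectives $F_{j,\tau_j}$. Let $\Gamma_\tau$ be the set of words of level at most $k$ with $\sigma_j\in\{0,\tau_j\}$ for all $j$. Each pair occurring in $f_{w^\tau}$ lies entirely inside or entirely outside $\Gamma_\tau$. As $0\in\Gamma_\tau$, the minimizer $x(w^\tau)$ vanishes outside $\Gamma_\tau$.

Identify each word of $\Gamma_\tau$ with its support. The restriction of $f_{w^\tau}$ to these variables is invariant under permutations of the $s$ positions. So its unique minimizer is a combination of the orthonormal vectors

$$u_l(\tau):=\binom sl^{-1/2}\sum_{\sigma\in\Gamma_\tau\text{ of level }l}h_\sigma,\qquad0\le l\le k.$$

There are $\binom sl(s-l)=\binom s{l+1}(l+1)$ pairs between levels $l$ and $l+1$ of $\Gamma_\tau$. At the point $\sum_lz_lu_l(\tau)$, their squares, weighted by $1/s$, add up to

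$$\Big(\sqrt{\tfrac{s-l}{s}\,\xi_l}\;\alpha_lz_l-\sqrt{\tfrac{l+1}{s}\,\zeta_{l+1}}\;\beta_lz_{l+1}\Big)^2=(\alpha_lz_l-\beta_lz_{l+1})^2.$$

Thus $f_{w^\tau}$ equals $\Phi(z)$ at that point, and

$$x(w^\tau)=\sum_{l=0}^ky_lu_l(\tau).\tag{6}$$

The product $\langle u_k(\tau),u_k(\tau')\rangle$ is the fraction of $k$-element sets of positions on which $\tau$ and $\tau'$ agree. The symmetric nonnegative matrix with entries $r^{-s}\langle u_k(\tau),u_k(\tau')\rangle$ therefore has all row sums equal to $r^{-k}$, so its norm is $r^{-k}$. For uniformly distributed $\tau$, it has the same nonzero eigenvalues as $\mathbb E\,u_ku_k^T$. Hence

$$\|\mathbb E\,u_ku_k^T\|=1/D.\tag{7}$$

*Case (ii).* Apply Lemma 3 with $\xi_l=\zeta_l=2$. Then $\alpha_l^2+\beta_l^2=\lambda/2$ and

$$y_k\ge\tfrac12\exp\big(-2(k-1)/\sqrt\lambda-2/\lambda\big)\ge\delta.$$

Put $d:=m-1$. Introduce a coordinate vector $h_S$ for each $S\subset\{1,\dots,d\}$ of level $|S|\le k$, and let $h_0:=h_\emptyset$. Write $x^{(l)}$ for the part of $x$ at level $l$. Define maps from level $l$ to level $l+1$ by

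$$L_l(\omega)h_S:=\frac1{\sqrt{(l+1)(d-l)}}\sum_{i\notin S}\omega_ih_{S\cup\{i\}}.$$

For $\omega\in\{-1,1\}^d$, each column has $d-l$ nonzero entries and each row has $l+1$, so $\|L_l(\omega)\|\le1$. Set

$$f_{(1,\omega)}(x):=\tfrac12\|x\|^2-\langle h_0,x\rangle+\tfrac12\sum_{l=0}^{k-1}\Big(\alpha_l^2\|x^{(l)}\|^2+\beta_l^2\|x^{(l+1)}\|^2-2\alpha_l\beta_l\langle x^{(l+1)},L_l(\omega)x^{(l)}\rangle\Big).$$

This expression is affine in $\omega$, so it defines $F$. For $\omega\in\{-1,1\}^d$, the $l$-th bracket lies between $0$ and $\frac\lambda2(\|x^{(l)}\|^2+\|x^{(l+1)}\|^2)$. This gives the Hessian bounds on $C$, and hence on $W$.

For such $\omega$, consider the unit vectors

$$u_l(\omega):=\binom dl^{-1/2}\sum_{|S|=l}\Big(\prod_{i\in S}\omega_i\Big)h_S.$$

They satisfy $L_lu_l=u_{l+1}$ and $L_l^Tu_{l+1}=u_l$. Their span contains $h_0$ and is invariant under the Hessian, and on it $f_{(1,\omega)}$ equals $\Phi$. So the analogue of (6) holds. For uniformly distributed $\omega$, distinct sign products are orthogonal, which gives (7).

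*Conclusion in both cases.* Let $V'$ be the projection of $V$ onto the coordinates of level $k$. By (6) and (7),

$$\mathbb E\operatorname{dist}(x(w),V)^2\ge y_k^2\big(1-\mathbb E\|P_{V'}u_k\|^2\big)\ge\delta^2\Big(1-\frac{\dim V}{D}\Big)\ge\frac{\delta^2}2.\qquad\square$$

**Proof of Theorem 2:** (a) Run the method on the problem $F$ of Lemma 4, and suppose that it makes at most $D/2$ evaluations. Let $V$ be the span of the evaluation points. By Lemma 4, there are $w\in W$ and a unit vector $u\perp V$ with

$$\langle u,x(w)\rangle^2\ge\delta^2/2.\tag{8}$$

Both $F$ and $F+\frac12\langle u,\cdot\rangle^2e$ satisfy (H), since their scalarized Hessians lie between $I$ and $\kappa I$ and their minima are at least $-1/2$. They have the same values and Jacobians on $V$, so the method returns the same $\hat v$ for both. By Lemma 2, their optimal values at $w$ differ by at least $\delta^2/8>2\varepsilon$. The method therefore fails on one of them. In case (i) with $k=s$, there are $(r+1)^s$ variables.

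(b) Double the variables, and consider

$$\tilde F(x',x''):=F(x')+F(x'')+\langle h_0,x''\rangle e.$$

The Pareto optimal points are $(x(w),0)$, so the coordinate $\langle h_0,x''\rangle$ vanishes on the Pareto set. Suppose again that at most $D/2$ evaluations are made. Let $V$ be spanned by the differences $x'-x''$ at the evaluation points, and take $w$ and $u\perp V$ as in (8).

Put $z:=(u,-u)/\sqrt2$. Adding $\frac12\langle z,\cdot\rangle^2e$ to $\tilde F$ preserves (H) and changes none of the answers. By Lemma 2 and $A(w)^{-1}h_0=x(w)$, the new minimizer for the weight $w$ satisfies

$$\langle h_0,x''\rangle=\frac{\langle u,x(w)\rangle^2}{2\gamma}\ge\frac{\delta^2}8>2\varepsilon.$$

This point is Pareto optimal by Lemma 1. So the method fails on one of the two problems. □

**Proof of Corollary 1:** The upper bound follows from Theorem 1. For the orthant, let $j:=\lfloor T/27.7\rfloor$. The lower bound is trivial if $j=0$. Otherwise take $k=5j$ and $s=6j$. Since $12\arcsin\sqrt{5/6}<13.81$ and $\lambda\ge6$,

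$$\frac{\delta^2}{16}\ge\frac1{64}\exp\Big(-\frac{27.62\,j}{\sqrt\lambda}-\frac{2.2}{6}\Big)\ge\frac{100\,\varepsilon}{64}\exp\Big(-\frac{2.2}6\Big)>\varepsilon.$$

Theorem 2 shows that the lower limit is at least $k\ge0.18T-5$. For $K_1$, take $k=\lfloor T/4\rfloor$, the case $k=0$ again being trivial. Then $\delta^2/16\ge100\varepsilon/64>\varepsilon$, and the lower limit is at least $k$. □

## C Proof of Theorem 3

The upper bound is Theorem 1. For $m\ge p$, we also have $\binom{m+p}p\le\exp(p)(1+m/p)^p\le(1+m/p)^{3p}$.

For the lower bound, we store one random bit at the end of each chain, so that the frontier determines all the bits. We then show that, after a random rotation and a small Gaussian perturbation, each evaluation reveals little information about them.

*Step 1: parameters.* Use the problem of Lemma 4(i) with

$$k=s:=\lfloor\ell/8\rfloor,\qquad r=\lfloor m/s\rfloor,\qquad\lambda:=\min\{\kappa-3,s^2\}.$$

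Then $n=(r+1)^s$, $D=r^s$, and $\delta=\frac12\exp(-\pi s/\sqrt\lambda-1/\lambda)$. By the choice of $\varepsilon_0$ and $m_0$, we may assume that $s$ exceeds any given absolute constant. In particular,

$$s\ge\ell/9,\qquad r\ge1+m/\ell\ge2,\qquad m\le2rs,\qquad\lambda\ge5,\qquad\delta\ge\exp(-2s).$$

From $s\le p/8$ and $\kappa\ge8$, we get $\pi s/\sqrt\lambda\le\pi+\frac18\ln(4/\varepsilon)$. Hence $\delta^2\ge c_1\varepsilon^{1/4}$, and so $\varepsilon\le\delta^2/32$ if $\varepsilon_0$ is small enough.

*Step 2: a random problem.* Draw the following objects independently:

- uniform bits $\theta_\tau\in\{0,1\}$, for $\tau\in\{1,\dots,r\}^s$;
- symmetric matrices $G_1,\dots,G_m$ with independent centered Gaussian entries on and above the diagonal, of variances $2/n$ and $1/n$, respectively;
- a uniformly distributed orthogonal matrix $O$ with $Oh_0=h_0$.

Let $A_i$ be the Hessians from Lemma 4, and put $\eta:=\delta^2/100$. Define

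$$M_i:=A_i+\sum_\tau\theta_\tau h_\tau h_\tau^T+\eta(3I+G_i),\qquad F_i(x):=\tfrac12\langle Ox,M_iOx\rangle-\langle h_0,x\rangle.$$

By [5, Theorem II.11], $\mathbb P(\|G_i\|>3)\le2\exp(-n/4)$. So the event that $\|G_i\|\le3$ for all $i$ has probability at least $3/4$. On this event $I\preceq M_i\preceq\kappa I$, and (H) holds.

The function $v$ does not depend on $O$. Suppose first that the terms containing $\eta$ are omitted. The added diagonal matrix does not link $\Gamma_\tau$ to its complement, and $\tau$ is the only word of level $s$ in $\Gamma_\tau$. By (6) and Lemma 2,

$$v(w^\tau)=\min\Phi\ \text{ if }\theta_\tau=0,\qquad v(w^\tau)\ge\min\Phi+\delta^2/4\ \text{ if }\theta_\tau=1.$$

On the event above, restoring the omitted terms increases $v$ by an amount in $[0,3\eta]$, because the minimizers have norm at most $1$. If $\hat v$ is an $\varepsilon$-approximation, comparing $\hat v(w^\tau)$ with $\min\Phi+\delta^2/8$ therefore recovers every $\theta_\tau$.

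Consider a successful randomized method with $N$ evaluations. On inputs violating (H), stop it after $N$ evaluations. It recovers $\theta$ with probability at least $\frac23\cdot\frac34=\frac12$. Fix its internal randomness so that this remains true. By Fano's inequality, the mutual information between $\theta$ and the answers satisfies

$$\mathcal I(\theta;\text{answers})\ge(D/2-1)\ln2.\tag{9}$$

*Step 3: the information in one product.* An evaluation at $x$ is equivalent to the $m$ products $O^TM_iOx$. By linearity, we may assume that the evaluation points $x^1,\dots,x^N$ are orthonormal. We may also assume $(m+1)N+3\le n$, since otherwise $N\ge r^{s/4}$, which is the bound sought.

Reveal the $mN$ products one at a time. Let $z:=O^TM_iOx^t$ be the next one, and let $\mathcal H$ be the history preceding it. Put $Q:=\operatorname{span}\{x^1,\dots,x^{t-1}\}$. Let $Y$ be the span of $h_0$, of $x^1,\dots,x^t$, and of all products in $\mathcal H$.

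Let $Z\in\mathbb R^d$ consist of the number $\|P_{Y^\perp}z\|$ and the coordinates of $P_{Y\cap Q^\perp}z$ in an orthonormal basis determined by $\mathcal H$. Then $d$ is determined by $\mathcal H$, and $d\le3mN$.

We use two standard facts, both obtained by induction from orthogonal invariance; compare [6, 20].

**(F1)** Suppose that products with $O$ or $O^T$ are revealed adaptively, so that $O$ becomes known on a subspace $Y\ni h_0$. Conditionally, $O$ is uniform among the orthogonal matrices with that restriction.

**(F2)** Let $G$ be distributed as $G_i$, and let orthonormal vectors $x^1,\dots,x^t$ be chosen adaptively from the earlier products with $G$ and from independent data. Given that past, $P_{Q^\perp}Gx^t$ is centered Gaussian with covariance $\big(P_{Q^\perp}+x^t(x^t)^T\big)/n$.

By the symmetry of $M_i$, the component $P_Qz$ is determined by $\mathcal H$. Given $\theta$, the matrices $M_j$, and the revealed restriction of $O$ to $Y$, both $\mathcal H$ and $Z$ are determined. By (F1), the direction of $P_{Y^\perp}z$ is still uniform on the unit sphere of $Y^\perp$. This direction thus carries no information about $\theta$, and

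$$\mathcal I(\theta;z\mid\mathcal H)=\mathcal I(\theta;Z\mid\mathcal H)\le\mathrm h(Z\mid\mathcal H)-\mathrm h(Z\mid\mathcal H,\theta,O),\tag{10}$$

where $\mathrm h$ denotes differential entropy.

Since $\lambda\le s^2$, we have $\mathbb E\|Z\|^2\le\mathbb E\|M_i\|^2\le B:=c_2s^4$. Comparison with a centered Gaussian density of covariance $BI$ gives

$$\mathrm h(Z\mid\mathcal H)\le\tfrac12+\tfrac12\,\mathbb E[d]\ln(2\pi B).$$

Given $\theta$ and $O$, the matrices $O^TG_jO$ are independent and have the same law as $G_j$. By (F2), and since $x^t\in Y$, the components of $z$ in $Y\cap Q^\perp$ and in $Y^\perp$ are independent Gaussian vectors given $(\mathcal H,\theta,O)$. Put $a:=\eta/\sqrt n$. The first has covariance at least $a^2I$, and the second has covariance exactly $a^2I$.

The norm of the second vector has density at most $n/a$, whatever its mean. Indeed, that density is the integral of the Gaussian density over a sphere. If $\nu$ is the unit normal, then $1\le\sum_j|\nu_j|$. Each coordinate line meets the sphere at most twice, so the integral weighted by $|\nu_j|$ is at most $2/(a\sqrt{2\pi})\le1/a$.

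The conditional density of $Z$ is therefore at most $(n/a)^d$, and

$$\mathrm h(Z\mid\mathcal H,\theta,O)\ge-\mathbb E[d]\ln(n/a).$$

Now $\ln n\le2s\ln r$ and $\ln(1/\eta)\le4s+5$. Substituting in (10), we obtain

$$\mathcal I(\theta;z\mid\mathcal H)\le c_3\,mNs\ln r.$$

*Step 4: conclusion.* Sum over the $mN$ products by the chain rule, and use (9). This gives $r^s\le c_4m^2N^2s\ln r$. Since $m\le2rs$, $r\ge2$, and $s$ is large,

$$N^2\ge\frac{r^{s-2}}{4c_4s^3\ln r}\ge r^{s/2}.$$

Hence $N\ge r^{s/4}\ge(1+m/\ell)^{\ell/36}$. □

## D Proof of Theorem 4

**Lemma 5.** *Let $K=\mathbb R^m_+$, and let $F$ satisfy (H). For each $w\in W$ there is $w'\in W_q$ with $f_w(x(w'))\le v(w)+3\kappa/q$.*

*Proof.* Draw indices $i_0,\dots,i_q$ independently with distribution $w$. Let $z$ minimize $\sum_{l=0}^qF_{i_l}$, and let $z_j$ minimize the same sum without the term $l=j$. The latter sum is strongly convex with modulus $q$, and its gradient at $z$ is $-\nabla F_{i_j}(z)$. Hence $\|z-z_j\|\le\|\nabla F_{i_j}(z)\|/q$.

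By (H), $\|\nabla F_i(z)\|^2\le2\kappa(F_i(z)+1)$. Since $q\ge\kappa$, it follows that

$$F_{i_j}(z_j)\le F_{i_j}(z)+\Big(\frac1q+\frac{\kappa}{2q^2}\Big)\|\nabla F_{i_j}(z)\|^2\le F_{i_j}(z)+\frac{3\kappa}{q}\big(F_{i_j}(z)+1\big).$$

By the minimality of $z$, the average of $F_{i_j}(z)$ over $j$ is at most $0$, and also at most the average of $F_{i_j}(x(w))$. Moreover, $z_j$ is independent of $i_j$. Averaging over $j$ and taking expectations gives $\mathbb Ef_w(z_0)\le v(w)+3\kappa/q$. Each realization of $z_0$ equals $x(w')$ for some $w'\in W_q$, which proves the claim. □

**Upper bound.** Given $w$, take $w'$ from Lemma 5, so that $g:=f_w(x(w'))-v(w)\le\varepsilon/4$. By the usual linear rate of the gradient method, the point $\hat x$ computed for $w'$ satisfies

$$t^2:=\|\hat x-x(w')\|^2\le2(1-1/\kappa)^{j_*}\le\frac{\varepsilon}{2\kappa}.$$

Smoothness then gives

$$f_w(\hat x)-v(w)\le g+\sqrt{2\kappa g}\,t+\frac\kappa2t^2\le2g+\kappa t^2\le\varepsilon.$$

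The evaluation count follows from $|W_q|\le\binom{m+q}q$. As $j_*+1\le q^2$, it is $(1+m/q)^{O(q)}$ when $m\ge q$.

**Lower bound.** We construct many well-separated Pareto optimal points and apply the classical argument with disjoint bump functions. Choose $\varepsilon_0\le1/6000$ and $m_0$ so that $\ell\ge10^6$. Put

$$s:=\lfloor10^{-6}\ell\rfloor,\qquad r:=\lfloor m/s\rfloor,\qquad\lambda:=6000\,\varepsilon s.$$

Then $r\ge4(1+m/\ell)$ and $\lambda\le\min\{s,\kappa/2\}$. For $1\le j\le s$ and $1\le a\le r$, define, in the variables $x_0$ and $x_{j,a}$,

$$F_{j,a}(x):=\|x\|^2-x_0+\tfrac12\big(x_0-\sqrt\lambda\,x_{j,a}\big)^2.$$

Repeat objectives if necessary to obtain $m$ of them. The Hessians lie between $2I$ and $(3+\lambda)I$.

Let $w^\tau$ be as in Lemma 4. At $x(w^\tau)$, the optimality conditions give $x_{j,a}=0$ for $a\ne\tau_j$, and

$$x_0=\Big(2+\frac{2s}{2s+\lambda}\Big)^{-1}\ge\frac13,\qquad x_{j,\tau_j}=\frac{\sqrt\lambda\,x_0}{2s+\lambda}\ge\frac{\sqrt\lambda}{9s}.$$

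Let $\mathcal T\subset\{1,\dots,r\}^s$ be a maximal family of words that pairwise differ in at least $s/2$ positions. At most $2^sr^{s/2}$ words differ from a given one in fewer than $s/2$ positions. Therefore

$$|\mathcal T|\ge(r/4)^{s/2}\ge(1+m/\ell)^{s/2}.$$

For distinct words of $\mathcal T$, the points $x(w^\tau)$ differ by at least $\sqrt\lambda/(9s)$ in at least $s$ coordinates. Define $\rho>0$ by $\rho^2:=\lambda/(324s)$. The open balls of radius $\rho$ around these points are then disjoint, and none contains $0$.

The function

$$\chi(x):=\frac{\max\{\rho^2-\|x\|^2,0\}^2}{8\rho^2}$$

has a $1$-Lipschitz gradient, with $\nabla\chi(0)=0$ and $\chi(0)=\lambda/(2592s)>2\varepsilon$. For $\theta\in\{0,1\}^{\mathcal T}$, set

$$F^\theta(x):=F(x)-\sum_{\tau\in\mathcal T}\theta_\tau\,\chi\big(x-x(w^\tau)\big)\,e.$$

Since the balls are disjoint, each component is strongly convex with modulus $1$ and has a gradient with Lipschitz constant $4+\lambda\le\kappa$. It vanishes at $0$ and is bounded below by $-\frac14-\chi(0)\ge-1$. So (H) holds.

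The point $x(w^\tau)$ remains stationary for the weight $w^\tau$. Hence the optimal value for that weight is $v(w^\tau)-\theta_\tau\chi(0)$, and an $\varepsilon$-approximation of the frontier determines every bit.

Each evaluation depends on at most one bit. Let $\theta$ be uniformly distributed. After fewer than $|\mathcal T|$ evaluations, some bit is still uniform given the answers, so the probability of success is at most $1/2$. Therefore $N^{\rm ran}\ge|\mathcal T|\ge(1+m/\ell)^{c\ell}$. □
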